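# On the exact mapping of polyhedral classifiers onto one-hidden-layer neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which classifiers with flat decision boundaries a finite sigmoid net with one hidden layer can reproduce without any error. On a bounded convex polytope we prove that this is possible whenever any real analytic membership functions exist, and that this happens exactly when polynomial ones exist. Hence neither more layers nor another analytic transfer function makes any further polyhedral classifier representable. Every linear tree classifier is representable. For trees we give an explicit mapping, whose number of hidden units is optimal within a factor of two in the worst case for every shape of tree.

*Keywords and phrases:* exact classification, decision trees, membership functions, sigmoid networks, number of hidden layers.

## 1 Introduction

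In this report we consider classifiers that divide the input space into polyhedral regions. A net represents such a classifier if, at every point of every region, the output belonging to that region is strictly the largest. The universal approximation theorem [LLPS93] does not provide such a net, because an arbitrarily small error in the outputs can bend a decision boundary.

The problem comes from the mapping of a linear tree classifier (LTC) onto a neural net. Sethi [Set90] gave an exact mapping with two hidden layers of threshold units. Park [Par94] proposed to reach one hidden layer by giving each leaf a linear membership function. Bioch, Carsouw and Potharst [BCP95] proved that such functions do not exist in general. They repaired the construction for inputs that keep a positive distance from the decision hyperplanes, and left open the question of a direct mapping onto one hidden layer.

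The exact results known to us for finite nets depend on a jump or a kink in the transfer function. For threshold units the regions obtainable with one hidden layer are studied in [ZAW92, BKP96], and there a second layer gives strictly more. With rectified linear units a tree can be encoded by placing a kink on each decision hyperplane, see [PGE26]. Kumar [Kum26] recovers a box exactly from a smooth score, in the setting of rectifier nets of infinite width. A finite sigmoid net is much more rigid. If two of its outputs agree on a small piece of a hyperplane, they agree on the whole hyperplane.

In section 3 we show that this rigidity has consequences. There are five convex regions in a cube that no sigmoid net of any depth represents. There is also a tree that no one-hidden-layer sigmoid net represents on the whole of $\mathbb R^3$. In section 4 we show that on a bounded domain every LTC nevertheless has an exact mapping onto one hidden layer, and we determine its cost. For a complete tree with $L$ leaves the worst-case number of units is of order $L^2$. For an unbalanced tree it can be exponential in $L$.

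Section 5 contains our main result, Theorem 6, which applies to all polyhedral classifiers. *If any analytic functions represent the classifier, then so do polynomials, and so does a one-hidden-layer net with any smooth non-polynomial transfer function.* The classifiers represented by sigmoid nets are therefore the same at every depth. Polynomial membership functions have been studied for two classes in real algebraic geometry [AAB99], and for many classes as polynomial diagrams [BBGM26]. Theorem 6 identifies their existence with exact classification by a net.

## 2 Regions, trees and nets

As in [BCP95], a linear function may have a constant term. Unless we say otherwise, the input domain $\Omega$ is the interior of a bounded convex polytope in $\mathbb R^n$. A *polyhedral classifier* is a list of disjoint subsets $R_1,\dots,R_r$ of $\Omega$, each a finite union of open convex polyhedra. The regions need not be convex and need not fill $\Omega$. Functions $m_1,\dots,m_r$ are *membership functions*, and *represent* the classifier, if

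$$m_i(x)>m_j(x)\quad\text{for all }x\in R_i\text{ and all }j\ne i.\tag{1}$$

We take the regions open because continuous functions must tie on a common boundary.

Let $(\mathcal N,\mathcal L,\mathcal D)$ be a tree with decision nodes $\mathcal N$, leaves $\mathcal L$ and non-constant linear decision functions $d_k$. For a node or leaf $\ell$, let $P_\ell$ be the set of its proper ancestors. For $k\in P_\ell$, let $s_{\ell k}=\pm1$ be the sign of $d_k$ that leads towards $\ell$. The regions of the tree are

$$R_\ell=\{x\in\Omega:\ s_{\ell k}d_k(x)>0\text{ for all }k\in P_\ell\},\qquad \ell\in\mathcal L.$$

Thus, as in [Par94, BCP95], there is one membership function for each leaf, and the class of an input is the label of the winning leaf.

A *$\sigma$-net of width $w$* is a map

$$m(x)=c_0+\sum_{t=1}^w c_t\,\sigma(a_t(x)),$$

with $c_t\in\mathbb R^r$ and $a_t$ linear. We call $\sigma$ *admissible* if on some open interval it is infinitely differentiable and not a polynomial. A *sigmoid net* has $\sigma=\tanh$. The logistic function gives the same maps at the same width.

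We will use two facts.

**(F1)** Suppose that $R_i$ and $R_j$ *border along* a hyperplane $H$, that is, their closures share a non-empty relatively open subset of $H\cap\Omega$. Then analytic membership functions satisfy $m_i=m_j$ on all of $H\cap\Omega$. This follows from continuity and the identity theorem.

**(F2)** [Sus92] If the linear functions $a_t$ are non-constant and pairwise distinct up to sign, then $1$ and the functions $\tanh a_t$ are linearly independent. By analyticity this holds on every non-empty open set.

## 3 Non-existence of exact mappings

We begin with a *counterexample* showing that convexity of the regions is not sufficient. Divide the cube $(-1,1)^3$ into

$$R_1=\{x>0>y\},\qquad R_2=\{y>0>z\},\qquad R_3=\{z>0>x\}$$

and the two remaining octants. A monomial with constant sign on $R_1$ has even degree in $z$. Likewise $R_2$ forces even degree in $x$, and $R_3$ forces even degree in $y$. So a monomial with constant sign on each region is positive on all five. By the next theorem these regions have no analytic membership functions.

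**Theorem 1** *Let $\Omega=(-1,1)^n$, and let each $R_i$ be a non-empty union of open orthants of $\Omega$. Analytic membership functions exist if and only if some binary tree with $r$ leaves, whose decision functions are monomials, sends all of $R_i$ to leaf $i$ for every $i$.*

**Proof** Let $m=\sum_\alpha c_\alpha x^\alpha$ near the origin, and let $S$ be a set of at least two indices. Choose rationally independent weights $\omega_1,\dots,\omega_n>0$. Among the $\alpha$ for which $(c_{\alpha,i})_{i\in S}$ is not constant, take the one with least $\omega\cdot\alpha$. For a sign vector $s$, put $x_k=s_kt^{\omega_k}$ and let $t\downarrow0$. Then

$$m_i-m_j=(c_{\alpha,i}-c_{\alpha,j})\,s^\alpha t^{\omega\cdot\alpha}+o(t^{\omega\cdot\alpha}),\qquad i,j\in S.$$

Suppose the orthant $s$ lies in $R_i$, with $i\in S$. Then $c_{\alpha,i}$ is the maximum over $S$ if $s^\alpha=1$, and the minimum if $s^\alpha=-1$. The maximum and minimum differ. Hence $x^\alpha$ has constant sign on each $R_i$ with $i\in S$, and both signs occur. Splitting $S$ by this sign and repeating gives the tree.

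Conversely, given the tree, formula (4) below with $g_k=\pi_k$ gives polynomial membership functions. Its verification does not use the linearity of the $d_k$. $\square$

**Remark.** Theorem 1 also shows that no analytic function separates one quadrant from the other three. So the leaves of a tree that carry the same class label cannot in general share an output.

Next we show that a bounded domain is necessary. Let $d_1,\dots,d_k$ be linear functions of $(x,y)$ such that $\Pi=\{d_1>0,\dots,d_k>0\}$ is a convex $k$-gon. The *prism tree* over $\Pi$ tests $d_1,\dots,d_k$ in turn and stops at the first negative value. If all are positive it tests $z$, which gives two regions $R_+$ and $R_-$. Assume that $\Omega$ contains $\overline\Pi\times\{0\}$. Both $R_+$ and $R_-$ border the $j$-th leaf along the plane $d_j=0$. So by (F1) any sigmoid net representing this tree satisfies

$$f:=m_+-m_-=0\quad\text{on each plane }d_j=0.\tag{2}$$

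**Theorem 2** *No sigmoid net represents the prism tree over a triangle on $\Omega=\mathbb R^3$.*

**Proof** Write $f=u(x,y)+\sum_tc_t\tanh(\gamma_tz+a_t(x,y))$ with all $\gamma_t>0$. As $z\to\pm\infty$, $f$ tends to $u\pm\sum c_t$. By (2) both limits vanish on $d_1=0$, so $\sum c_t=0$. Over $\Pi$ the function $f$ has the sign of $z$. Hence $u=0$ on $\Pi$, and therefore everywhere. It follows that

$$I(x,y):=\int_{\mathbb R}zf\,dz=\sum_tc_t\int_{\mathbb R}z\big(\tanh(\gamma_tz+a_t)-\operatorname{sign}z\big)\,dz .$$

The derivative of the $t$-th integral with respect to $a_t$ is $-2a_t/\gamma_t^2$. So $I$ is a polynomial of degree at most two. By (2) it vanishes on three distinct lines, and so it is zero. But $I>0$ on $\Pi$. $\square$

## 4 An exact mapping of a decision tree onto one hidden layer

It is classical that finite differences of $\sigma$ approximate products [Pin99, LTR17]. What we need is that the error is *relative*, so that the zeros and signs of the product are reproduced exactly.

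**Lemma 1** *Let $\sigma$ be admissible and $h\ge1$. There is a number $b$ such that, for $1\le k\le h$ and bounded functions $a_1,\dots,a_k$,*

$$\frac1{\varepsilon^k\sigma^{(k)}(b)}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\sigma\Big(b+\varepsilon\sum_{i\in S}a_i\Big)=\theta_\varepsilon\,a_1\cdots a_k,\tag{3}$$

*where $\theta_\varepsilon\to1$ uniformly as $\varepsilon\to0$.*

**Proof** On some interval $\sigma$ is smooth and $\sigma^{(h)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there. Choose $b$ in the interval and outside these zeros. For small $\varepsilon$, applying the fundamental theorem of calculus $k$ times gives (3) with

$$\theta_\varepsilon=\frac1{\sigma^{(k)}(b)}\int_{[0,1]^k}\sigma^{(k)}\Big(b+\varepsilon\sum_it_ia_i\Big)\,dt.\qquad\square$$

The cost of mapping a tree is measured by

$$W=\sum_{k\in\mathcal N}2^{|P_k|}.$$

This is the number of non-empty sets of decision nodes that lie on a common path from the root, counted according to their lowest node.

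**Theorem 3** *For every admissible $\sigma$, every LTC is represented on $\Omega$ by a $\sigma$-net of width $W$.*

**Proof** Rescale the decision functions so that $|d_k|\le\frac12$ on $\Omega$, and put

$$\pi_k=d_k\prod_{j\in P_k}s_{kj}d_j .$$

Apply Lemma 1 to the functions $d_j$ with $j\in P_k\cup\{k\}$, using the same $b$ and $\varepsilon$ for all $k$. After adjusting the sign we obtain nets $g_k=\theta_k\pi_k$ with $|\theta_k-1|\le\frac14$. Apart from constants they use only the $W$ units $\sigma(b+\varepsilon\sum_{j\in S}d_j)$, where $S$ is a non-empty set of nodes on a common path. Following the pattern of Park's membership functions, define

$$m_\ell=\sum_{k\in P_\ell}s_{\ell k}\,g_k.\tag{4}$$

Let $x\in R_\ell$. Then every term of $m_\ell(x)$ is positive. Let $a$ be the last common ancestor of $\ell$ and another leaf $\ell'$. In $m_\ell-m_{\ell'}$ the terms above $a$ cancel, and $a$ contributes $2\theta_a|\pi_a|$. A node $k$ that lies $i$ levels below $a$ has $|\pi_k|\le2^{-i}|\pi_a|$. Therefore

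$$m_\ell(x)-m_{\ell'}(x)\ \ge\ \Big(\tfrac32-\tfrac54\sum_{i\ge1}2^{-i}\Big)|\pi_a(x)|=\tfrac14|\pi_a(x)|>0.\qquad\square$$

It is known that $2^k$ units are needed to match a product of $k$ variables to leading Taylor order [LTR17]. The next theorem assumes only the inequalities (1), and it takes account of the sharing of units between branches. Its hypothesis can be met by every shape of tree, even with axis-parallel splits.

**Theorem 4** *Suppose that the gradients of the $d_k$ are linearly independent and that the hyperplanes $d_k=0$ have a common point in $\Omega$. Then every sigmoid net representing the tree has width at least $W/2$. For $\sigma=\exp$ the least width is exactly $W$.*

**Proof** Choose coordinates in which the common point is the origin and $d_k=x_k$, and set all other coordinates to zero.

For a node $k$, choose leaves $\ell,\ell'$ with last common ancestor $k$, and put $f_k=m_\ell-m_{\ell'}\not\equiv0$. The two subtrees of a node $j$ test disjoint sets of variables. So each leaf of one borders each leaf of the other along $x_j=0$. By (F1) the outputs of all leaves below $j$ agree on that hyperplane. Thus

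$$f_k=0\ \text{ on }x_j=0,\qquad j\in P_k\cup\{k\}.\tag{5}$$

Let $X\subset\mathbb R^{\mathcal N}$ consist of $0$ and the vectors $\pm\xi$, where $\xi$ runs through the weight vectors of the $w$ hidden units. Then $|X|\le2w+1$. Write

$$f_k=c+\sum_{\beta}\sum_{\xi\in X\setminus\{0\}}\mu(\beta,\xi)\tanh(\beta+\xi\cdot x),\qquad \mu(-\beta,-\xi)=-\mu(\beta,\xi).$$

Since $f_k$ is not constant, we can fix $\beta$ with $\mu(\beta,\cdot)\ne0$. Put $\nu_k=\mu(\beta,\cdot)$ on $X\setminus\{0\}$, and choose $\nu_k(0)$ so that $\nu_k$ has total sum zero.

Let $j\in P_k\cup\{k\}$. By (5) and (F2), $\nu_k$ sums to zero along every line parallel to the $j$-th axis that misses the origin. Since the total is zero, it also sums to zero along the axis itself. Consequently

$$\sum_{\xi\in X}\nu_k(\xi)\,\xi^\alpha=0\quad\text{whenever }\alpha_j=0\text{ for some }j\in P_k\cup\{k\}.\tag{6}$$

We now count standard monomials, as in the theory of Gröbner bases. Order the monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $X$ is not a linear combination of smaller monomials. The standard monomials form a basis for the functions on $X$, so there are $|X|$ of them. A multiple of a non-standard monomial is non-standard.

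The smallest monomial for which the sum in (6) is non-zero must be standard. By (6) it is divisible by $\prod_{j\in S}\xi_j$ for every $S\subseteq P_k\cup\{k\}$, so all these products are standard. Letting $k$ vary, and including the empty set, we find $W+1$ standard monomials. Hence $2w+1\ge W+1$.

For $\sigma=\exp$, let $X$ consist of $0$ and the weight vectors, and write $f_k=\sum_X\nu_k(\xi)e^{\xi\cdot x}$. Distinct exponentials are independent, so (6) holds again and $w+1\ge W+1$. $\square$

Superpolynomial width is also needed in a fixed dimension. The counting in the next proof adapts an argument of Matoušek, Přívětivý and Škovroň [MPS08], who obtained a bound of the same order for point sets with equal X-rays.

**Theorem 5** *Let the sides of a convex $k$-gon have normals proportional to $(1,\omega_j)$, with $\omega_1,\dots,\omega_k$ algebraically independent over $\mathbb Q$. Then every sigmoid net representing its prism tree has width at least $2^{k/(32(1+\ln k))}$.*

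**Proof** In $f=m_+-m_-$, merge units that agree up to sign, delete units with coefficient zero, and make all $z$-weights non-negative. Some $z$-weight $\gamma$ is positive. Let $X\subset\mathbb R^2$ be the set of $(x,y)$-weights of the units with $z$-weight $\gamma$. By (2) and (F2), each of these units agrees on $d_j=0$ with another one. So every line of direction $(1,\omega_j)$ that meets $X$ meets it at least twice. We may assume $|X|\le2^k$. Below, $\log$ is to base two.

For $Y\subseteq X$ let $e(Y)=\sum_j(|Y|-n_j(Y))$, where $n_j(Y)$ counts the lines of direction $j$ that meet $Y$. Choose $Y$ of size $N\ge2$ maximising $A=e(Y)/(N\log N)$. Since $e(X)\ge k|X|/2$, we have $A\ge k/(2\log|X|)$. It suffices to show that $A<16(1+\ln k)$.

For a non-empty proper subset $Z$ of $Y$, let $g_j(Z)\le|Z|$ count the lines of direction $j$ that meet both $Z$ and $Y\setminus Z$. By maximality,

$$\sum_jg_j(Z)=e(Y)-e(Z)-e(Y\setminus Z)\ge A\varphi(|Z|),\qquad\varphi(i)=i\log\tfrac Ni+(N-i)\log\tfrac N{N-i}.$$

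Take the directions in random order, each time joining the points of $Y$ that lie on a common line of that direction. Let $Z$ be the current component of a fixed point. Directions already used have $g_j(Z)=0$, and a new direction adds at least $g_j(Z)$ points to $Z$.

By concavity, $\varphi(i)\le2\varphi(|Z|)$ for $|Z|\le i\le\min(2|Z|,N)$. So while $Z\ne Y$, the potential $\sum_{i=|Z|}^{N-1}1/\varphi(i)$ drops in expectation by at least $A/(2k)$ per step. Grouping the terms dyadically bounds its initial value by

$$2\sum_{i\le N/2}\frac1{i\log(N/i)}\le2\sum_{t=1}^k\frac1t\le2(1+\ln k).$$

Suppose $A\ge16(1+\ln k)$. Then $Y$ becomes connected after at most $k/4$ steps on average, and so after $\lfloor k/2\rfloor$ steps with probability greater than $\frac12$. The same holds for the reversed order. Hence $Y$ has two spanning trees that use disjoint sets of directions.

Translate one point of $Y$ to the origin. The edges of the two trees give $2(N-1)$ equations $\Delta y=\omega_j\Delta x$ for the remaining $2(N-1)$ coordinates. The determinant is an integer polynomial in the $\omega_j$. It is non-zero when the slopes are replaced by $0$ in one tree and by $1$ in the other, so it is non-zero at the actual slopes. Then all points of $Y$ coincide, a contradiction. $\square$

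**Discussion:** With a positive margin around the hyperplanes, [BCP95] provides $L=|\mathcal L|$ linear membership functions, so $L$ sigmoid units suffice. Removing the margin raises the worst-case width to between $W/2$ and $W$. For a complete tree $W=(L^2-1)/3$, and for a decision list $W=2^{L-1}-1$.

Further layers can reduce the size. Lemma 1 does not require the $a_i$ to be linear. So for a tree of depth $h$, with $t$ hidden layers, each $\pi_k$ can be multiplied out in groups of $q=\lceil h^{1/t}\rceil$ factors. This takes at most $thL2^q$ units, which is polynomial in $L$ for $t=\lceil\log_2h\rceil$.

## 5 Mapping other classifiers

Trees are not the only classifiers with analytic membership functions. The Voronoi regions of an LVQ-network have linear ones, for example. We now treat all cases together.

**Theorem 6** *For a polyhedral classifier on $\Omega$ the following are equivalent:*

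*(a) it is represented by functions that are real analytic on a neighbourhood of $\overline\Omega$;*

*(b) it is represented by polynomials;*

*(c) it is represented by a $\sigma$-net for every admissible $\sigma$;*

*(d) it is represented by a sigmoid net.*

Lemma 1 reproduces a product of linear functions with a small relative error. This does not suffice even for polynomial membership functions, because their terms may cancel on a boundary, and the errors destroy the cancellation. We must construct new membership functions that tolerate a separate relative error in every term.

Put $K=\overline\Omega$, and let $f=(f_1,\dots,f_r)$ be analytic on an open convex set $O\supset K$. For a vector or vector-valued function $v$ we write $v^{ij}=v_i-v_j$. The letters $c$ and $C$ denote positive constants that do not depend on the point $x$.

The first lemma decomposes $f$ in one coordinate system. It uses a fact familiar from logarithmic resolution of singularities [ATW20], that an ideal stable under all the operators $z_k\partial_k$ is generated by monomials.

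**Lemma 2** *Let $u_1,\dots,u_n$ be linear functions that form a coordinate system. On $K$ there is a finite decomposition $f=\sum_tg_t\,u^{\alpha_t}v_t$, with $g_t\in C^\infty(\mathbb R^n)$ and $v_t\in\mathbb R^r$, such that for some $C$ and $D$*

$$|u^{\alpha_t}|\le C\max_{|\gamma|\le D}|u^\gamma\partial^\gamma f^{ij}|\quad\text{on }K,\text{ whenever }v_t^{ij}\neq0.\tag{7}$$

**Proof** For $p\in K$ put $I(p)=\{k:u_k(p)=0\}$ and $z=u-u(p)$. The ring $\mathcal O_p$ of analytic germs at $p$ is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every submodule $E$ of $\mathcal O_p^r$ equals $\bigcap_s(E+\mathfrak m^s\mathcal O_p^r)$, and likewise for ideals. For an exponent $\beta$, let $\beta_I$ be obtained by setting the entries outside $I$ to zero.

*A local estimate.* Suppose that $z^\beta$ occurs in the Taylor series of $\phi=f^{ij}$ at $p$, and let $I=I(p)$. Let $\mathfrak a\subseteq\mathcal O_p$ be the ideal generated by all $u^\gamma\partial^\gamma\phi$. It is stable under each $u_k\partial_k$. For $k\notin I$ the germ $u_k$ is a unit, so $\mathfrak a$ is also stable under $\partial_k$. Thus it is stable under all $z_k\partial_k$.

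On $\mathcal O_p/\mathfrak m^s$ the monomials are joint eigenvectors of these operators, with distinct joint eigenvalues. Hence $z^\beta\in\mathfrak a+\mathfrak m^s$ for all $s$, and so $z^\beta\in\mathfrak a$. Differentiating in the variables outside $I$ gives $u^{\beta_I}\in\mathfrak a$. Therefore $u^{\beta_I}$ satisfies an estimate of the form (7) near $p$.

*A global estimate.* We claim that, for all large $N$, the monomial

$$u^{\beta_I}\prod_{k\notin I}u_k^N\tag{8}$$

satisfies such an estimate on all of $K$. Let $q\in K$ and $J=I(q)$. The convex set $O\cap\{u_k=0:k\in I\cap J\}$ contains $p$ and $q$. The restriction of $\partial^{\beta_{I\cap J}}\phi$ to this set has a non-zero Taylor series at $p$, and hence also at $q$. So the Taylor series of $\phi$ at $q$ contains an exponent $\beta'$ that agrees with $\beta$ on $I\cap J$. For large $N$ the monomial $u^{\beta'_J}$ divides (8), and the local estimate applies near $q$. The claim follows by compactness.

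*The decomposition.* Let $f=\sum_\beta z^\beta c_\beta$ at $p$. By Krull's theorem $f$ lies in the submodule generated by the elements $u^{\beta_I}c_\beta$. So near $p$ it is a combination of finitely many of them, with analytic coefficients. We may replace each $u^{\beta_I}$ by (8), since the extra factor is a unit at $p$. If $c_\beta^{ij}\ne0$ then $z^\beta$ occurs in $f^{ij}$, so (7) holds for this term. A finite smooth partition of unity on $K$ combines the local decompositions. $\square$

Now fix non-constant linear functions $d_1,\dots,d_M$ that include those defining $\Omega$. Let $U$ be the set of points of $\Omega$ where none of them vanishes. The components of $U$ are called *cells*.

By a *family* we mean a finite list of triples $(\pi_s,v_s,\eta_s)$, where $\pi_s$ is a product of linear functions, $v_s\in\mathbb R^r$ and $\eta_s>0$. Its *margins* are the continuous semialgebraic functions

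$$\psi^{ij}=\sum_s\big(\pi_sv_s^{ij}-\eta_s|\pi_sv_s^{ij}|\big).$$

If $|\theta_s-1|\le\eta_s$ for all $s$, then

$$\Big(\sum_s\theta_s\pi_sv_s\Big)^{ij}\ge\psi^{ij}.\tag{9}$$

**Lemma 3** *There is a family with the following properties for all $i,j$. If $f^{ij}\equiv0$, then $\psi^{ij}\equiv0$. Otherwise $\psi^{ij}>0$ on every cell on which $f^{ij}\ge0$.*

**Proof** We average $f$ along flows that preserve the cells. This keeps the signs and removes the cancellation.

*Step 1: the flows.* Call a set $B$ of $n$ indices a *basis* if $(d_k)_{k\in B}$ is a coordinate system, and write $\partial_{B,k}$ for the corresponding partial derivatives. Bases exist because $\Omega$ is bounded. On $U$ put

$$q_B=\prod_{k\notin B}d_k,\qquad Q=\sum_Bq_B^2,\qquad y_B=\frac{q_B}{\sqrt Q}.$$

Then $\sum_By_B^2=1$. Let $\mathcal A$ be the algebra of functions on $U$ generated by $C^\infty(\mathbb R^n)$ and the products $y_By_{B'}$. All its elements are bounded. We use the vector fields

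$$V_{B,k}=y_B^2\,d_k\,\partial_{B,k},\qquad k\in B.$$

The derivative $\partial_{B,k}d_l$ is a constant. If it is non-zero, then $B'=(B\setminus\{k\})\cup\{l\}$ is a basis and $q_Bd_k/d_l=q_{B'}$. In that case

$$V_{B,k}d_l/d_l=(\partial_{B,k}d_l)\,y_By_{B'}.$$

So each of our fields $V$ has $Vd_l/d_l\in\mathcal A$ for every $l$. It follows that $Vq_B/q_B\in\mathcal A$, and that $VQ/Q=2\sum_By_B^2\,Vq_B/q_B\in\mathcal A$. Consequently

$$V\mathcal A\subseteq\mathcal A,\qquad VG/G\in\mathcal A\quad\text{for every monomial }G\text{ in the }d_l\text{ and }y_B.\tag{10}$$

Along an integral curve of $V$, each $|G|$ therefore changes by at most a constant factor in unit time. In particular no $d_l$ reaches zero. Since the cells are bounded, the flow exists for all time and preserves each cell.

*Step 2: the size of the terms.* Apply Lemma 2 to every basis, with a common $D\ge1$. Expanding a high power of $\sum_By_B^2$ gives $1=\sum_Bh_By_B^{2D}$ with $h_B\in\mathcal A$. Multiply the decomposition belonging to $B$ by $h_By_B^{2D}$ and add. We obtain

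$$f=\sum_th_tG_tv_t,\qquad h_t\in\mathcal A,$$

where each $G_t$ has the form $y_B^{2D}u^\alpha$, with $u=(d_k)_{k\in B}$ and $u^\alpha$ as in (7). By (10) the module $\mathcal M=\sum_t\mathcal A\,G_tv_t$ is stable under our fields. Put

$$S^{ij}=\sum_t|G_tv_t^{ij}|.$$

A *word* $\mathbf V$ is a composition of our fields, possibly empty. Since $\mathbf Vf\in\mathcal M$, we have

$$|\mathbf Vf^{ij}|\le C_{\mathbf V}S^{ij}\quad\text{on }U.\tag{11}$$

There is a converse for short words. For a fixed basis $B$, let $L_\gamma=y_B^{2|\gamma|}u^\gamma\partial^\gamma$. The product rule gives

$$L_{\gamma+e_k}=\big(V_{B,k}-\gamma_ky_B^2-2|\gamma|\,(V_{B,k}y_B)/y_B\big)L_\gamma .$$

By induction, $L_\gamma$ is an $\mathcal A$-linear combination of words of length at most $|\gamma|$. Together with (7) and $|y_B|\le1$, this yields

$$S^{ij}\le C\max_{\operatorname{length}\mathbf V\le D}|\mathbf Vf^{ij}|\quad\text{on }U.\tag{12}$$

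No $G_t$ vanishes on $U$. So if $f^{ij}\equiv0$, then all $v_t^{ij}$ are zero by (12). Otherwise some $v_t^{ij}$ is non-zero, and $S^{ij}>0$ throughout $U$.

*Step 3: averaging.* Repeat the list of all our fields $D$ times. The resulting list $V_1,\dots,V_\lambda$ contains every word of length at most $D$ as a subsequence. Let $\Phi_1,\dots,\Phi_\lambda$ be the flows. For $x\in U$ and $\tau\in[-\rho,\rho]^\lambda$, with $0<\rho\le1$, put

$$F_x(\tau)=f\big(\Phi_\lambda^{\tau_\lambda}\cdots\Phi_1^{\tau_1}x\big),\qquad T_x(\tau)=\sum_{|\gamma|\le D}\frac{\tau^\gamma}{\gamma!}\,V_1^{\gamma_1}\cdots V_\lambda^{\gamma_\lambda}f(x).$$

Expand $F_x$ to order $D$ along each flow in turn, starting with $\Phi_\lambda$. By (10), $S^{ij}$ changes by at most a constant factor along these flows. So (11) bounds all the remainders and all the terms of total degree above $D$, and we get

$$|F_x^{ij}(\tau)-T_x^{ij}(\tau)|\le C\rho^{D+1}S^{ij}(x).$$

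By (12), some coefficient of the polynomial $T_x^{ij}$ has absolute value at least $cS^{ij}(x)$. All norms on the polynomials of degree at most $D$ are equivalent. Hence the mean of $|T_x^{ij}|$ over $[-\rho,\rho]^\lambda$ is at least $c\rho^DS^{ij}(x)$. These constants do not depend on $\rho$.

Let $\tilde f(x)$ be the mean of $T_x$ over this cube. Then $\tilde f$ is a linear combination of functions $\mathbf Vf$ with constant coefficients, so $\tilde f\in\mathcal M$.

Suppose that $f^{ij}\ge0$ on the cell of $x$. Then $F_x^{ij}\ge0$, and so $T_x^{ij}\ge|T_x^{ij}|-2C\rho^{D+1}S^{ij}(x)$. Taking means and fixing $\rho$ small enough, we obtain a constant $\kappa>0$ with

$$\tilde f^{ij}(x)\ge(c\rho^D-2C\rho^{D+1})\,S^{ij}(x)=2\kappa\,S^{ij}(x).\tag{13}$$

*Step 4: clearing denominators.* Write $\tilde f=\sum_t\tilde h_tG_tv_t$. Each $\tilde h_t$ is an even polynomial in the $y_B$ with smooth coefficients. By the Weierstrass theorem we can replace these coefficients by polynomials in $x$, changing each $\tilde h_t$ by at most $\kappa$. The resulting function $\hat f$ satisfies (13) with $\kappa$ in place of $2\kappa$.

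Using $\sum_By_B^2=1$, bring all terms of the coefficients to one degree $2e$ in the $y_B$. Then

$$\hat f=\sum_sb_sG_{t(s)}v_{t(s)},$$

where $b_s$ is a constant times a monomial in $x$ times a monomial of degree $2e$ in the $y_B$. Each $\pi_s=Q^{D+e}b_sG_{t(s)}$ is a product of linear functions. The $b_s$ are bounded, so

$$\sum_s|\pi_sv_{t(s)}^{ij}|\le C\,Q^{D+e}S^{ij}.$$

The family $(\pi_s,v_{t(s)},\kappa/(2C))$ therefore has $\psi^{ij}\ge\frac\kappa2Q^{D+e}S^{ij}$ on every cell on which $f^{ij}\ge0$. Both assertions now follow from the end of Step 2. $\square$

It remains to obtain strict inequalities where the hyperplanes $d_k=0$ pass through the interior of a region.

**Proof of Theorem 6** Clearly (c) implies (d), and each of (b) and (d) implies (a). So let $f$ be as in (a). Include among the $d_k$ the functions that define the polyhedra making up the $R_i$.

A *flat* is an intersection of hyperplanes $d_k=0$ that meets $\Omega$. We count $\mathbb R^n$ as a flat. For $x\in\Omega$, let $F(x)$ be the smallest flat containing $x$. Starting from the empty family, we treat the flats one at a time in order of non-increasing dimension. For every cell $\Gamma\subseteq R_i$ and every $j\ne i$ we maintain this property:

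$(\ast)$ $\psi^{ij}\ge0$ on $\overline\Gamma$. Moreover $\psi^{ij}(x)>0$ at each $x\in\overline\Gamma\cap\Omega$ for which $F(x)$ has been treated and $f^{ij}\not\equiv0$ on $F(x)\cap\Omega$.

Let $F$ be the next flat, and let $Z$ be the product of the $d_k$ that do not vanish identically on $F$. Apply Lemma 3 inside $F$, to the domain $F\cap\Omega$, the restriction of $f$, and those $d_k$ that are non-constant on $F$. If $F$ is a point, take the single triple $(1,f(F),\frac12)$ instead.

Compose the resulting products with the orthogonal projection onto $F$, and call the margins of this family $\chi^{ij}$. Multiply its products by $\varepsilon Z^{2N}$ and adjoin it to the current family. The margins become

$$\psi^{ij}+\varepsilon Z^{2N}\chi^{ij}.\tag{14}$$

Fix $\Gamma,i,j$ as above. If $f^{ij}\equiv0$ on $F\cap\Omega$, then $\chi^{ij}\equiv0$ and $(\ast)$ persists. Otherwise $\chi^{ij}(x)>0$ at every $x\in\overline\Gamma\cap\Omega$ with $F(x)=F$. Indeed, the cell of $F$ containing $x$ lies in $\overline\Gamma$, where $f^{ij}\ge0$.

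Consider the compact semialgebraic set $Y=\{x\in\overline\Gamma:\chi^{ij}(x)\le0\}$. If $x\in Y$ and $Z(x)\ne0$, then $x\in\Omega$ and $F(x)\supseteq F$. By the previous paragraph $F(x)\ne F$. So $F(x)$ has been treated, and $\psi^{ij}(x)>0$. Thus on $Y$ every zero of $\psi^{ij}$ is a zero of $Z$.

The Łojasiewicz inequality [BCR98, Corollary 2.6.7] states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g=0$ implies $h=0$, then $|h|^N\le C|g|$ for some $N$ and $C$. Hence $Z^{2N}\le C_N\psi^{ij}$ on $Y$ for all large $N$. For such $N$ and small $\varepsilon>0$, the function (14) is at least $\psi^{ij}/2$ on $\overline\Gamma$. It is also positive at the points with $F(x)=F$. One choice of $N$ and $\varepsilon$ serves the finitely many $\Gamma,i,j$, so $(\ast)$ is maintained.

Suppose all flats have been treated. Each $x\in R_i$ lies in the closure of a cell contained in $R_i$, and $f^{ij}(x)>0$ for $j\ne i$. So $\psi^{ij}>0$ on $R_i$. By (9), the polynomial map $\sum_s\pi_sv_s$ represents the classifier, which proves (b). By Lemma 1, each $\pi_s$ can be replaced by a $\sigma$-net $\theta_s\pi_s$ with $|\theta_s-1|\le\eta_s$ on $\Omega$. Then (9) proves (c). $\square$

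**Corollary** *Suppose that a finite feedforward net of any depth, with transfer functions analytic on $\mathbb R$, represents a polyhedral classifier on $\Omega$. Then a sigmoid net with one hidden layer represents it too.*

**Example** Theorem 6 does not extend to every transfer function that has the universal approximation property. The two regions $xyz>0$ and $xyz<0$ of the cube have polynomial membership functions. For a one-hidden-layer net of rectified linear units, however, the odd part of $m_1-m_2$ is linear near the origin. It would need to have the sign of $xyz$, which is impossible.

## 6 Conclusions and further research

On a bounded convex polytope, one hidden layer of sigmoid units represents exactly the same polyhedral classifiers as arbitrary analytic functions do. Every LTC is among them. So the margin required in [BCP95] can be removed, whereas the bound on the inputs cannot. Additional layers can reduce the size of an exact net from exponential to polynomial, but they make no new polyhedral classifier representable.

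Two quantitative questions remain. The proof of Theorem 6 uses compactness and Noetherianity, and it gives no bound on the width. A bound in terms of the number of hyperplanes and the dimension would be of interest. For trees, Theorem 4 gives the exact width for exponential units and leaves a factor of two for sigmoid units.

## References

[AAB99] F. Acquistapace, C. Andradas and F. Broglia, Separation of semialgebraic sets, *Journal of the American Mathematical Society*, vol. 12, pp. 703-728, 1999.

[ATW20] D. Abramovich, M. Temkin and J. Włodarczyk, Principalization of ideals on toroidal orbifolds, *Journal of the European Mathematical Society*, vol. 22, pp. 3805-3866, 2020.

[BBGM26] D.P. Bourne, M. Buze, T. Gallouët and Q. Mérigot, Polynomial diagrams for microstructure modelling, arXiv:2605.20816, 2026.

[BCP95] J.C. Bioch, R. Carsouw and R. Potharst, On the use of simple classifiers for the initialisation of one-hidden-layer neural nets, Tech. Rep. eur-cs-95-08, Erasmus University Rotterdam, 1995.

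[BCR98] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BKP96] G. Brightwell, C. Kenyon and H. Paugam-Moisy, Multilayer neural networks: one or two hidden layers?, *Advances in Neural Information Processing Systems 9*, pp. 148-154, 1996.

[Kum26] A. Kumar, A gap between decision trees and neural networks, arXiv:2601.03919, 2026.

[LLPS93] M. Leshno, V.Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks*, vol. 6, pp. 861-867, 1993.

[LTR17] H.W. Lin, M. Tegmark and D. Rolnick, Why does deep and cheap learning work so well?, *Journal of Statistical Physics*, vol. 168, pp. 1223-1247, 2017.

[MPS08] J. Matoušek, A. Přívětivý and P. Škovroň, How many points can be reconstructed from k projections?, *SIAM Journal on Discrete Mathematics*, vol. 22, pp. 1605-1623, 2008.

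[Par94] Y. Park, A mapping from linear tree classifiers to neural net classifiers, *Proceedings of IEEE ICNN*, vol. I, pp. 94-100, 1994.

[PGE26] S.P. Panda, B. Genest and A. Easwaran, Approximation-free differentiable oblique decision trees, arXiv:2605.07837, 2026.

[Pin99] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica*, vol. 8, pp. 143-195, 1999.

[Set90] I.K. Sethi, Entropy nets: from decision trees to neural networks, *Proceedings of the IEEE*, vol. 78, pp. 1605-1613, 1990.

[Sus92] H.J. Sussmann, Uniqueness of the weights for minimal feedforward nets with a given input-output map, *Neural Networks*, vol. 5, pp. 589-593, 1992.

[ZAW92] P.J. Zwietering, E.H.L. Aarts and J. Wessels, Exact classification with two-layered perceptrons, *International Journal of Neural Systems*, vol. 3, pp. 143-156, 1992.
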